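\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}

\title{What It Takes to Prove the Multi-modal Risk Bound\\ (One Supermartingale)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Du, Xue, Chen, Zhao and Huang (2021) bounded the difference in population risk between learning from two sets of modalities by the difference in latent representation quality, plus a Rademacher term and a confidence term. Their proof, like the textbook proof of such bounds, rests on three separate results: McDiarmid's inequality, symmetrization with a ghost sample, and the contraction principle.
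\begin{center}
\textit{Can one short argument do the work of all three?}
\end{center}
We show that it can. A four-line inequality about a single example shows that a process running from the Rademacher complexity of the predictors to the generalization gap is a supermartingale. One pass through the sample then gives both theorems of Huang et al., with smaller constants. There is no ghost sample, and the complexity of the loss class never appears. The proof is self-contained.
\end{abstract}

\section{Introduction}

A multi-modal model encodes several kinds of input into a latent space and predicts from the encoding. Huang et al.~\cite{huang} gave a generalization theory for such models. Their main theorem compares the empirical risk minimizers for two sets of modalities $\cM$ and $\cN$. Up to a statistical error, the risk of the first exceeds that of the second by at most the difference in quality of the two encoders.

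The difficulty lies in the statistical error, which is usually controlled in three stages. McDiarmid's inequality compares the largest generalization gap with its mean. A ghost sample compares that mean with the Rademacher complexity of the losses. The contraction principle compares the complexity of the losses with that of the predictors. The first and third stages each need an induction over the sample. This suggests a question:
\begin{center}
\textit{Can we pass directly from the predictors' complexity to the generalization gap?}
\end{center}
Our answer has two parts.
\begin{itemize}
\item (One example) For a loss that is $L$-Lipschitz, a random sign $\sigma$, and arbitrary offsets $a_f$,
\[
\E\sup_f\big\{a_f+r(f)-\ell(f(\bx),y)\big\}\le \E\sup_f\big\{a_f+2L\sigma f(\bx)\big\},
\]
where $r$ is the population risk. The idea is to give half of the offset to the risk and half to the loss. The two halves become the two values of $\sigma$.
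\item (The whole sample) Since the offsets are arbitrary, they can hold the contributions of all other examples. Replacing Rademacher terms by centered losses, one at a time, therefore produces a supermartingale with bounded fluctuations.
\end{itemize}

This paper contributes the following.
\begin{itemize}
\item We prove the main theorem of~\cite{huang} from first principles with a single induction. The coefficient of the complexity drops from $8L$ to $2L$, the term $4C/\sqrt m$ disappears, and the confidence term is halved.
\item We obtain their second theorem from the same estimate in one line.
\item We show that the argument also covers signed losses and vector-valued predictions, within the constants stated in~\cite{huang}.
\end{itemize}
The new element is the proof. The smaller constants can also be reached by careful use of the three classical results.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:form} sets up the model. Section~\ref{sec:main} states the theorems, Section~\ref{sec:disc} compares the proofs, and Section~\ref{sec:conc} concludes. The complete proof is in Appendix~\ref{app:proof}. Appendix~\ref{app:variants} treats variants of the hypotheses.

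\section{Related Work}\label{sec:related}

\paragraph{Theory of Multi-modal Learning}
The model, the notion of latent representation quality and the two theorems reproved here come from~\cite{huang}. Lu~\cite{lu} obtained statistical separations between multi-modal and uni-modal learning in a different framework. Zhou, Zhang and Liu~\cite{zhou} give analogues of the theorems of~\cite{huang} for pairwise losses.

\paragraph{Rademacher Bounds}
Risk bounds of this type go back to Koltchinskii and Panchenko~\cite{kp} and Bartlett and Mendelson~\cite{bm}. The simplest earlier route that we know is the textbook one~\cite{mohri,ssbd}, which combines bounded differences~\cite{mcd}, symmetrization and contraction~\cite{lt}. Recent expositions still proceed through concentration and symmetrization~\cite{bss}. Meir and Zhang~\cite{mz} gave a short proof of contraction by taking a supremum over pairs of functions and removing an absolute value by symmetry. The last two lines in the proof of our Lemma~\ref{lem:one} use their device. Our treatment of vector-valued predictions follows Maurer's extension of it~\cite{maurer}.

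\paragraph{Online Learning}
The closest relatives of our supermartingale are the potentials of Cesa-Bianchi and Shamir~\cite{cbs} and the relaxations of Rakhlin, Shamir and Sridharan~\cite{rss}. These place past losses and future Rademacher terms under one supremum, and we borrow that form. A version with the same future terms $2L\sigma_i f(\bx_i)$ is used for convex losses in, for example,~\cite{wss}. Those works bound the regret of a forecaster. Here the population risk sits inside the supremum, and the one-step inequality needs no forecaster, minimax theorem or convexity. Other links from regret to tail bounds and generalization appear in~\cite{rs,ln}. Our final tail estimate is the exponential moment argument of Hoeffding and Azuma~\cite{hoeffding,azuma}.

\paragraph{Notation:}
We write $[K]=\{1,\dots,K\}$ and $\|\cdot\|$ for the Euclidean norm. The signs $\sigma,\sigma_1,\sigma_2,\dots$ are uniform on $\{-1,1\}$, and independent of each other and of the data. As in~\cite{huang}, the suprema and the chosen minimizers are taken to be measurable.

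\section{The Multi-modal Learning Formulation}\label{sec:form}

We recall the setting of~\cite{huang}. An input $\bx=(x^{(1)},\dots,x^{(K)})$ has one component for each of $K$ modalities. An example $\xi=(\bx,y)$ has law $\cD$, under which the label depends on $\bx$ through $h^\star\circ g^\star(\bx)$. Here $g^\star$ is the true encoder, with values in a latent space $\mathcal Z$, and $h^\star$ is the true task mapping.

For $\cM\subset[K]$, the map $p_\cM$ replaces each component outside $\cM$ by a symbol $\perp$. Given a class $\cG'$ of encoders that accept such inputs, put
\[
\cG_\cM=\{g'\circ p_\cM: g'\in\cG'\},\qquad \cG=\cG_{[K]}.
\]
Let $\cH$ be a class of task mappings on $\mathcal Z$. Predictions are real numbers, except in Appendix~\ref{app:variants}.

The sample $\cS=(\xi_1,\dots,\xi_m)$ consists of independent examples $\xi_i=(\bx_i,y_i)$ with law $\cD$. For a loss $\ell$, a predictor $f$ has population and empirical risks
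\[
r(f)=\E\,\ell(f(\bx),y),\qquad \hat r(f)=\frac1m\sum_{i=1}^m\ell(f(\bx_i),y_i).
\]
Learning from the modalities $\cM$ returns any minimizer $\hat f_\cM=\hat h_\cM\circ\hat g_\cM$ of $\hat r$ over $\cH\circ\cG_\cM$.

\section{Main Results}\label{sec:main}

We need one assumption.

\begin{assumption}\label{ass}
There are constants $L,C>0$ such that $0\le\ell\le C$ and $|\ell(u,y)-\ell(v,y)|\le L|u-v|$ for all predictions $u,v$ and labels $y$.
\end{assumption}

This is Assumption~1 of~\cite{huang} in the form used in their proof. Their statement calls the loss ``$L$-smooth'', and their proof takes this to mean $L$-Lipschitz. Appendix~\ref{app:variants} shows that their main theorem would be false if $L$ were instead the Lipschitz constant of the derivative. Their other two assumptions, realizability and closure of $\cG'$ under masking, are not needed.

\subsection{Risk and Latent Representation Quality}

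\begin{definition}[\cite{huang}]
The \textbf{latent representation quality} of an encoder $g$ is
\[
\eta(g)=\inf_{h\in\cH}r(h\circ g)-r(h^\star\circ g^\star).
\]
For two sets of modalities, let $\gamma_\cS(\cM,\cN)=\eta(\hat g_\cM)-\eta(\hat g_\cN)$.
\end{definition}

The empirical and expected Rademacher complexities of a nonempty class $\cF$ are
\[
\widehat\Rad_\cS(\cF)=\E_\sigma\sup_{f\in\cF}\frac1m\sum_{i=1}^m\sigma_if(\bx_i),
\qquad
\Rad_m(\cF)=\E_\cS\,\widehat\Rad_\cS(\cF).
\]
Both are nonnegative. As in~\cite{huang}, there is no absolute value inside the supremum.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\cM,\cN\subset[K]$, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
r(\hat h_\cM\circ\hat g_\cM)-r(\hat h_\cN\circ\hat g_\cN)
\le\gamma_\cS(\cM,\cN)+2L\,\Rad_m(\cH\circ\cG_\cM)+C\sqrt{\frac{2\ln(1/\delta)}{m}}.
\]
\end{theorem}

\noindent\textbf{Remark.}
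Theorem~1 of~\cite{huang} bounds the same difference, with probability at least $1-\delta/2$, by
\begin{equation}\label{eq:orig}
\gamma_\cS(\cM,\cN)+8L\,\Rad_m(\cH\circ\cG_\cM)+\frac{4C}{\sqrt m}+2C\sqrt{\frac{2\ln(2/\delta)}{m}}.
\end{equation}
This follows from Theorem~\ref{thm:main} with $\delta/2$ in place of $\delta$. The coefficient $2L$ cannot be lowered (Appendix~\ref{app:variants}).

\subsection{Upper Bound for Latent Representation Quality}

The same argument controls $\eta(\hat g_\cM)$ itself. Write $\hat L(f,\cS)=\hat r(f)-\hat r(h^\star\circ g^\star)$.

\begin{theorem}\label{thm:latent}
Let Assumption~\ref{ass} hold, let $\cM\subset[K]$, and let $0<\delta<1$. With probability at least $1-\delta$,
\[
\eta(\hat g_\cM)\le\hat L(\hat h_\cM\circ\hat g_\cM,\cS)+2L\,\Rad_m(\cH\circ\cG_\cM)+C\sqrt{\frac{2\ln(1/\delta)}{m}}.
\]
\end{theorem}

\noindent\textbf{Remark.}
This implies Theorem~2 of~\cite{huang}, in which the last two terms are replaced by the larger quantity
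\[
4L\,\Rad_m(\cH\circ\cG_\cM)+4L\,\Rad_m(\cH\circ\cG)+6C\sqrt{\frac{2\ln(2/\delta)}{m}}.
\]
In particular, the complexity of the class that uses all modalities plays no role.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} reduces in a few lines to an excess risk bound for empirical risk minimization. Quoting such a bound would leave all of the difficulty in the citation. Table~\ref{tab} therefore compares the arguments with the proofs of their tools included.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Ingredient & Huang et al. & Textbook & This paper\\
\midrule
Hoeffding's lemma, iterated over the sample & yes & yes & yes\\
One-step comparison of pairs of functions & yes & yes & yes\\
Second induction over the sample (contraction) & yes & yes & no\\
Ghost sample and exchange argument & yes & yes & no\\
Rademacher complexity of the loss class & yes & yes & no\\
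Two-sided deviations, centering the loss at $0$ & yes & no & no\\
\bottomrule
\end{tabular}
\caption{What each proof uses when written out in full.}\label{tab}
\end{table}

The saving comes from the choice of process. The Doob martingale behind McDiarmid's inequality starts at the mean of the largest gap, and two further results are needed to estimate that mean. Our process starts at the desired complexity term. The exponential moment argument only asks that the process not drift upward, and this is a statement about one example.

\section{Conclusion}\label{sec:conc}

Both generalization theorems of Huang et al.\ follow from one inequality for a single example and one pass through the sample. The argument does not use the multi-modal structure until its last lines. It therefore also gives a short proof of the classical excess risk bound for bounded Lipschitz losses.

\begin{thebibliography}{99}
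\small
\bibitem{azuma} K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.
\bibitem{bss} A.~S. Bandeira, A.~Singer and T.~Strohmer. Mathematics of data science. arXiv:2607.11938, 2026.
\bibitem{bm} P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem{cbs} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem{huang} Y.~Huang, C.~Du, Z.~Xue, X.~Chen, H.~Zhao and L.~Huang. What makes multi-modal learning better than single (provably). In \emph{NeurIPS}, 2021. arXiv:2106.04538.
\bibitem{kp} V.~Koltchinskii and D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.}, 30:1--50, 2002.
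\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{lu} Z.~Lu. A theory of multimodal learning. arXiv:2309.12458, 2023.
\bibitem{ln} G.~Lugosi and G.~Neu. Online-to-PAC conversions: generalization bounds via regret analysis. arXiv:2305.19674, 2023.
\bibitem{maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251, 2016.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188, 1989.
\bibitem{mz} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4:839--860, 2003.
\bibitem{mohri} M.~Mohri, A.~Rostamizadeh and A.~Talwalkar. \emph{Foundations of Machine Learning}, second edition. MIT Press, 2018.
\bibitem{rss} A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and localize: from value to algorithms. arXiv:1204.0870, 2012.
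\bibitem{rs} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.
\bibitem{ssbd} S.~Shalev-Shwartz and S.~Ben-David. \emph{Understanding Machine Learning}, Chapter~26. Cambridge University Press, 2014.
\bibitem{wss} C.~Wu, J.~Sima and W.~Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. arXiv:2401.15520, 2024.
\bibitem{zhou} R.~Zhou, X.~Zhang and L.~Liu. Quantifying multimodal capabilities: formal generalization guarantees in pairwise metric learning. arXiv:2605.01424, 2026.
\end{thebibliography}

\appendix

\section{Proof of Main Results}\label{app:proof}

Throughout, $\cF=\cH\circ\cG_\cM$, suprema run over $\cF$, and
\[
\varepsilon=2L\,\Rad_m(\cF)+C\sqrt{2\ln(1/\delta)/m}.
\]
We may assume that $\Rad_m(\cF)<\infty$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix a reference predictor $f_0$, not necessarily in $\cF$, and set
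\[
d_f(\xi)=\ell(f(\bx),y)-\ell(f_0(\bx),y)\in[-C,C],\qquad
\mu_f=\E\,d_f(\xi)=r(f)-r(f_0).
\]

\begin{lemma}\label{lem:one}
For any family of real numbers $(a_f)_{f\in\cF}$ that is bounded above,
\[
\E_\xi\sup_f\{a_f+\mu_f-d_f(\xi)\}\le\E_\xi\E_\sigma\sup_f\{a_f+2L\sigma f(\bx)\}.
\]
\end{lemma}

\begin{proof}
Splitting $a_f$ into two halves gives
\begin{align*}
\E_\xi\sup_f\{a_f+\mu_f-d_f(\xi)\}
&\le\sup_f\Big\{\frac{a_f}2+\mu_f\Big\}+\E_\xi\sup_{f'}\Big\{\frac{a_{f'}}2-d_{f'}(\xi)\Big\}\\
&\overset{(a)}\le\E_\xi\sup_{f,f'}\Big\{\frac{a_f+a_{f'}}2+d_f(\xi)-d_{f'}(\xi)\Big\}\\
&\overset{(b)}\le\E_\xi\sup_{f,f'}\Big\{\frac{a_f+a_{f'}}2+Lf(\bx)-Lf'(\bx)\Big\}\\
&\overset{(c)}=\E_\xi\E_\sigma\sup_f\{a_f+2L\sigma f(\bx)\}.
\end{align*}
Step $(a)$ applies $\sup\E\le\E\sup$ to the first term. Step $(b)$ uses $d_f(\xi)-d_{f'}(\xi)\le L|f(\bx)-f'(\bx)|$, where the absolute value can be dropped because $f$ and $f'$ can be interchanged. In $(c)$, the suprema over $f$ and $f'$ separate into the terms $\sigma=1$ and $\sigma=-1$.
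\end{proof}

We also use Hoeffding's lemma~\cite{hoeffding}: if $X$ takes values in an interval of length $2C$, then
\begin{equation}\label{eq:hoeff}
\E e^{\lambda X}\le e^{\lambda\E X+\lambda^2C^2/2}\qquad(\lambda\in\mathbb R).
\end{equation}
Indeed, $\ln\E e^{\lambda X}$ has value $0$ and slope $\E X$ at $\lambda=0$. Its second derivative is the variance of a tilted law on the same interval, and so is at most $C^2$.

\begin{lemma}\label{lem:all}
With probability at least $1-\delta$, every $f\in\cF$ satisfies
\[
r(f)-r(f_0)\le\hat r(f)-\hat r(f_0)+\varepsilon.
\]
\end{lemma}

\begin{proof}
For $0\le k\le m$, define\footnote{Signs are averaged first. By Jensen's inequality, the sign average of this supremum, with or without its $k$-th term, lies between $-2Cm$ and $2Cm+2Lm\widehat\Rad_\cS(\cF)$. Hence the suprema are almost surely finite and their sign averages are integrable.}
\[
V_k=\E\bigg[\sup_f\Big\{\sum_{i\le k}\big(\mu_f-d_f(\xi_i)\big)+2L\sum_{i>k}\sigma_if(\bx_i)\Big\}\,\bigg|\,\xi_1,\dots,\xi_k\bigg].
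\]
Then $V_0=2Lm\,\Rad_m(\cF)$, and the event in the lemma is $\{V_m\le m\varepsilon\}$.

Condition on all variables with index $i\ne k$, and let $a_f$ be the sum of their terms. Applying Lemma~\ref{lem:one} and then averaging over the variables with $i>k$ gives
\[
\E[V_k\mid\xi_1,\dots,\xi_{k-1}]\le V_{k-1}.
\]
Changing $\xi_k$ alone changes each $d_f(\xi_k)$, and hence $V_k$, by at most $2C$. So for $\lambda>0$, \eqref{eq:hoeff} yields
\[
\E[e^{\lambda V_k}\mid\xi_1,\dots,\xi_{k-1}]\le e^{\lambda V_{k-1}+\lambda^2C^2/2}.
\]
Iterating and using Markov's inequality, we get
\[
\mathbb P(V_m>V_0+t)\le e^{-\lambda t+m\lambda^2C^2/2}.
\]
Take $t=C\sqrt{2m\ln(1/\delta)}$ and $\lambda=t/(mC^2)$. Then $V_0+t=m\varepsilon$, and the right side equals $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each fixed $f_0\in\cF$ we have $\hat r(\hat f_\cM)\le\hat r(f_0)$. By Lemma~\ref{lem:all}, the event $\{r(\hat f_\cM)>r(f_0)+\varepsilon\}$ therefore has probability at most $\delta$. These events increase along a sequence of predictors $f_0$ whose risks decrease to $\inf_\cF r$. Hence, with probability at least $1-\delta$,
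\[
r(\hat f_\cM)\le\inf_{f\in\cF}r(f)+\varepsilon\le\inf_{h\in\cH}r(h\circ\hat g_\cM)+\varepsilon.
\]
Also $r(\hat f_\cN)\ge\inf_{h\in\cH}r(h\circ\hat g_\cN)$. Subtracting gives
\[
r(\hat f_\cM)-r(\hat f_\cN)\le\eta(\hat g_\cM)-\eta(\hat g_\cN)+\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:latent}}

\begin{proof}
Apply Lemma~\ref{lem:all} with $f_0=h^\star\circ g^\star$. With probability at least $1-\delta$,
\[
\eta(\hat g_\cM)\le r(\hat f_\cM)-r(f_0)\le\hat L(\hat f_\cM,\cS)+\varepsilon.\qedhere
\]
\end{proof}

\section{Discussions on the Assumptions}\label{app:variants}

Nothing in this appendix is used in the proofs above.

\paragraph{Signed losses.}
If only $|\ell|\le C$ is assumed, apply the theorems to $\ell+C$. This replaces $C$ by $2C$, and both bounds of~\cite{huang} still follow.

\paragraph{Vector-valued predictions.}
The complexity in~\cite{huang} is introduced for $\mathbb R^n$-valued classes, although its formula is scalar. For $n>1$ we use the usual coordinatewise definition: $\sigma_if(\bx_i)$ becomes $\langle\sigma_i,f(\bx_i)\rangle$, with $\sigma_i$ uniform on $\{-1,1\}^n$. Suppose that $\ell$ is $L$-Lipschitz for the Euclidean norm.

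For $W=\langle\sigma,v\rangle$ we have $\E W^2=\|v\|^2$ and $\E W^4\le3\|v\|^4$. H\"older's inequality $\E W^2\le(\E|W|)^{2/3}(\E W^4)^{1/3}$ then gives $\|v\|\le\sqrt3\,\E|W|$. As in~\cite{maurer}, steps $(b)$ and $(c)$ become
\begin{align*}
\sup_{f,f'}\Big\{\frac{a_f+a_{f'}}2+d_f(\xi)-d_{f'}(\xi)\Big\}
&\le\E_\sigma\sup_{f,f'}\Big\{\frac{a_f+a_{f'}}2+\sqrt3L\,\big|\langle\sigma,f(\bx)-f'(\bx)\rangle\big|\Big\}\\
&=\E_\sigma\sup_f\big\{a_f+2\sqrt3L\,\langle\sigma,f(\bx)\rangle\big\}.
\end{align*}
The equality drops the absolute value by interchanging $f$ and $f'$, and uses that $\sigma$ and $-\sigma$ have the same law. The rest of Appendix~\ref{app:proof} goes through with $2\sqrt3L$ in place of $2L$. Since $2\sqrt3<4$, both bounds of~\cite{huang} follow again.

\paragraph{The coefficient $2L$ and the meaning of ``$L$-smooth''.}
Let $K=2$, with $x^{(1)}$ constant, $x^{(2)}$ uniform on $[0,1]$, and $y=0$. Fix $s>0$. Let $\cG'$ consist of the zero map and the maps
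\[
g_A(\bx)=s\,\mathbf 1\{x^{(2)}\notin A\},\qquad A\subset[0,1]\text{ finite}.
\]
Let $\cH$ consist of the identity and the zero map on $\mathbb R$, and take $g^\star=0$ and $h^\star=0$. This model is realizable, and $\cG'$ is closed under masking. Put $\cM=\{1,2\}$ and $\cN=\{1\}$, and consider any loss with values in $[0,1]$ such that $\ell(0,0)=0$ and $\ell(s,0)=1$.

For $\cM$, one empirical risk minimizer is $\mathrm{id}\circ g_A$ with $A=\{x_1^{(2)},\dots,x_m^{(2)}\}$, and its risk is $1$. For $\cN$, all predictors are constant, so every minimizer has risk $0$. Since $0\in\cH$, the quality $\eta$ vanishes identically. Finally, $\cH\circ\cG_\cM$ almost surely realizes every pattern in $\{0,s\}^m$ on the sample. Thus for every $m$,
\[
r(\hat f_\cM)-r(\hat f_\cN)=1,\qquad\gamma_\cS(\cM,\cN)=0,\qquad\Rad_m(\cH\circ\cG_\cM)=s/2.
\]
\begin{itemize}
\item Take $s=1$ and $\ell(u,y)=\min\{|u-y|,1\}$, so that $L=C=1$. Letting $m\to\infty$ shows that no coefficient below $2L$ is possible in Theorem~\ref{thm:main}.
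\item Take $\ell(u,y)=\sin^2\!\big(\pi(u-y)/(2s)\big)$, whose derivative in $u$ has Lipschitz constant $\pi^2/(2s^2)$. With this constant as $L$, the bound~\eqref{eq:orig} tends to $2\pi^2/s$ as $m\to\infty$, which is less than $1$ for $s=40$. So~\eqref{eq:orig} fails under that reading of ``$L$-smooth''.
\end{itemize}

\end{document}
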